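# Sharper rates for two-hidden-layer networks activated by ramp sigmoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functions of variation $V_f$ with respect to ellipsoids in $\mathbb R^d$ are approximated in $L_2$ by two-hidden-layer ramp networks. With $N$ inner nodes in all, the error is at most a constant times $V_fN^{-1/2-1/(4d)}$, where the bound of Cheang (2010) gives $V_fN^{-1/6}$. The result extends to variation with respect to affine images of generalized Orlicz balls, and for this class the exponent is exact. For $T_1$ outer nodes with $T_2$ inner nodes each, and $d\ge4$, we obtain the order $V_f(T_1^{-1/2-1/(2d)}+T_1^{-1/(d-1)}T_2^{-1})$ in place of $V_f(T_1^{-1/2}+T_2^{-1/4})$. For polynomially bounded outer weights, the second term is optimal up to logarithms, even for a single ball.

## 1. Introduction

Let $d\ge2$, let $\mathcal S\subset\mathbb R^d$ be bounded with Lebesgue measure $\mu(\mathcal S)>0$, and let $\|\cdot\|_2$ refer to the uniform probability measure on $\mathcal S$. The variation $V_{f,\mathcal H}$ of $f$ with respect to a class of sets $\mathcal H$ is the least $V$ such that $f$ lies in the closed convex hull of the functions $\pm V1_H$, $H\in\mathcal H$. We write $\mathcal E$ for the class of ellipsoids of measure at most $\mu(\mathcal S)$.

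Our approximants are the networks
$$F(x)=\sum_{i=1}^{T_1}c_i\,\phi\Big(\sum_{j=1}^{k_i}\omega_{ij}\phi(a_{ij}\cdot x-b_{ij})-d_i\Big),\qquad 1\le k_i\le T_2,\tag{1}$$
where $\phi(z)=\min\{1,\max\{0,z\}\}$. Ramps of other slopes give the same functions after rescaling the weights. The *size* of (1) is $N=\sum_ik_i\le T_1T_2$, and there are at most $(d+4)N$ parameters.

Extending the work of Cheang and Barron [7] on step activations, Cheang [6, Theorem 6.1] obtained, for large $T_2$,
$$\|f-F\|_2\le\frac{2V_{f,\mathcal E}}{\sqrt{T_1}}+2V_{f,\mathcal E}\Big(328\,d\sqrt{d(d+1)/T_2}\Big)^{1/2}.\tag{2}$$
In terms of size this is the rate $N^{-1/6}$.

We improve (2) for a larger class of sets. An *Orlicz body* is a set of positive measure which, in some affine coordinates $y$, has the form
$$K=\Big\{y\in I_1\times\dots\times I_d:\ \sum_{i=1}^dg_i(y_i)\le1\Big\},\tag{3}$$
with $g_i$ continuous and convex on the compact interval $I_i$. Ellipsoids, $\ell_p$ balls ($p\ge1$), simplices and parallelepipeds are examples. Let $\mathcal O$ be the class of Orlicz bodies of measure at most $\mu(\mathcal S)$, and put $V_f=V_{f,\mathcal O}\le V_{f,\mathcal E}$. We prove two upper bounds.

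* Size $N$ gives error $O(V_fN^{-1/2-1/(4d)})$. The exponent is exact for $\mathcal O$, with no restriction on the weights. Moreover, error $\epsilon V_f$ needs size only $O(d^{3/2}\log(2d)\,\epsilon^{-2})$ with an absolute constant, against $d^4\epsilon^{-6}$ from (2).
* If all $k_i=T_2$, as in [6], and $d\ge3$, the error is $O(V_f(T_1^{-1/2-1/(2d)}+T_1^{-1/(d-1)}T_2^{-1}))$, with an extra logarithm for $d=3$. In particular it tends to zero with $T_2=3d$ fixed. For polynomially bounded outer weights, this is the exact order for $\mathcal E$, up to logarithms, whenever the second term dominates.

For $\mathcal E$ alone we place the best exponent of $N$ between $\frac12+\frac1{4d}$ and $\frac12+\frac1{2d}$, but we do not determine it. For ellipsoids contained in $\mathcal S$, a third hidden layer attains the larger value.

The closest improvement of the inner approximation in [6] is due to Safran and Shamir [15]. They approximate each $x_i^2$ separately and obtain the indicator of a ball to $L_2$ error $O(1/T_2)$. Together with Maurey's sampling argument (see [2]), this yields $T_1^{-1/2}+T_2^{-1}$, that is, $N^{-1/3}$. On a compact family of ellipsoids, which has $d(d+3)/2$ parameters, the stratified sampling of Makovoz [13] and Siegel and Xu [16] adds $1/(d(d+3))$ to the exponent of $T_1$. For step activations see also [1].

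These arguments spend one outer node on each ellipsoid and approximate all ellipsoids equally well. We use many coarse approximations and a few fine corrections, and we may spread one set over several outer nodes. The first device is the multilevel Monte Carlo method of Heinrich [11] and Giles [9], which is akin to chaining for convex hulls [5].

Sections 2–4 treat a single body, and Section 5 contains the sampling argument. The main results are in Section 6 and the lower bounds in Section 7. Section 8 concerns three hidden layers. Throughout, $C$ and $C_1$ denote absolute constants. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$ and $\mathcal S$.

## 2. Approximation of a convex function

The functions in (3) need not be Lipschitz, so we allow a small contraction of the argument. The first step below is the classical polygonal approximation of a convex curve (cf. [8]).

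**Lemma 2.1.** *Let $g$ be continuous and convex on a compact interval $I\ni0$, with $0=g(0)\le g\le1$, and let $0<\eta\le1/4$. There is a piecewise linear interpolant $p\ge g$, with a knot at $0$ and at most $C\eta^{-1/2}\log(2d)$ pieces, such that*
$$p((1-2\eta)t)\le g(t)+3\eta\,(2g(t)+1/d),\qquad t\in I.$$

**Proof.** Suppose first that $I=[0,1]$. The graph of $g$ has length at most $2$, and its tangent turns through at most $\pi/2$. Cut it into at most $C\eta^{-1/2}$ arcs of length at most $\sqrt\eta$, inside each of which the tangent turns by at most $\sqrt\eta$. Each point of an arc is then within $\eta$ of the chord. The resulting interpolant $p$ is nondecreasing, so $p((t-\eta)_+)\le g(t)+\eta$.

For $t\ge1/2$ we have $(1-2\eta)t\le t-\eta$. On $[0,1/2]$ the slope of $p$ is at most $2$, by convexity. In both cases $p((1-2\eta)t)\le g(t)+3\eta$.

In general, apply this after rescaling to the intervals $\{t\ge0:g(t)\le H\}$ and $\{t\le0:g(t)\le H\}$, for $H=2^{-j}$ and $0\le j\le\lceil\log_2d\rceil$. On these intervals the error term is $3\eta H$. Now use all the knots together, which can only lower the interpolant. The least such $H$ with $H\ge g(t)$ is at most $2g(t)+1/d$. □

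## 3. An $L_1$ bound

Call a set of the form (3) a *$q$-body* if each $g_i$ is nonnegative and piecewise linear with at most $q$ pieces. A parallelepiped counts as a $0$-body.

**Lemma 3.1.** *The indicator of a $q$-body is a pointwise limit of outer nodes with $d(q+2)$ inner nodes each.*

**Proof.** Let $I_i=[s_i,t_i]$. Extended by constants, $g_i$ is a constant plus a combination of $q$ ramps. Let $v\to\infty$ in
$$\phi\Big(1+v\Big[1-\sum_ig_i(y_i)-2\sum_i\big(\phi(v(s_i-y_i))+\phi(v(y_i-t_i))\big)\Big]\Big).\qquad\square$$

By dominated convergence we may therefore treat these indicators as outer nodes, at the price of an arbitrarily small error. Put
$$\rho=d^{3/2}\log(2d).$$

**Lemma 3.2.** *For every Orlicz body $K$ and integer $l\ge0$ there is a $q$-body $K_l\subset K$ with*
$$d(q+2)\le C\rho\,2^l,\qquad \mu(K\setminus K_l)\le4^{-l}\mu(K).$$

**Proof.** Translate the coordinates so that each $g_i$ is least at $0$, and let $a=1-\sum_i g_i(0)\ge0$. If $a=0$, then $K$ is a parallelepiped and we take $K_l=K$. Otherwise replace $g_i$ by $(g_i-g_i(0))/a$, and shrink $I_i$ to the interval where this function is at most $1$. The set $K$ is unchanged.

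Take $p_i$ from Lemma 2.1 with $\eta=4^{-l}/(11d)$. Put $p(y)=\sum_ip_i(y_i)$ and $K_l=\{y\in\prod_i I_i:p(y)\le1\}\subset K$. For $y\in K$ we have $p((1-2\eta)y)\le1+9\eta$. Since $p$ is convex, $p(0)=0$ and $(1-2\eta)/(1+9\eta)\ge1-11\eta$, it follows that $(1-11\eta)K\subset K_l$. Hence $\mu(K\setminus K_l)\le11d\eta\,\mu(K)$. □

## 4. Approximation with several outer nodes

When $T_2$ is too small for $K_l$, we cut $K_l$ into pieces.

**Lemma 4.1.** *Let $T_2\ge3d$. Up to a null set, $K_l$ is a disjoint union of $\lesssim(1+2^l/T_2)^{d-1}$ sets, each a $q'$-body with $d(q'+2)\le T_2$.*

**Proof.** Let $q'=\lfloor T_2/d\rfloor-2\ge T_2/(4d)$, and keep the notation of the last proof. Cut each $I_i$, at $0$ and at further knots, into at most $M\lesssim1+2^l/T_2$ intervals carrying at most $q'$ pieces of $p_i$. This gives a grid of boxes.

Call a box mixed if $\min p<1<\max p$ on it. Within one orthant, $p$ is nondecreasing in each $|y_i|$. Arrange the boxes of the orthant in at most $dM^{d-1}$ diagonal chains, the outermost corner of each box being the innermost corner of the next. The maximum of $p$ on a box equals its minimum on the next, so a chain contains at most one mixed box. Thus there are at most $2^ddM^{d-1}$ mixed boxes. Each meets $K_l$ in a $q'$-body.

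By convexity, the boxes contained in $K_l$ that lie in one column of the grid form a single parallelepiped. This gives at most $M^{d-1}$ further sets. The remaining boxes meet $K_l$ only where $p=1$. That set is null, because each ray from the origin meets it at most once. □

## 5. A sampling bound

Fix a parallelepiped $Q\supset\mathcal S$ and put $\kappa=\mu(Q)/\mu(\mathcal S)$. Divide each edge of $Q$ into $M$ equal parts. Let $\Pi_M$ be the orthogonal projection in $L_2(\mathcal S)$ onto the functions that are constant on each of the $M^d$ resulting cells.

**Lemma 5.1.** *Every convex set $A$ satisfies $\|(I-\Pi_M)1_A\|_2^2\le\kappa d/(2M)$.*

**Proof.** Take $Q=[0,1]^d$. By the Efron–Stein inequality, the variance of $1_A$ over a cell is at most the sum, over the $d$ coordinate directions, of its mean variance along the segments of the cell in that direction. A line parallel to an axis is cut into $M$ segments. The variance is zero on all but two of them, and at most $1/4$ on those two.

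So the cell averages approximate $1_A$ with squared error at most $d/(2M)$ in $L_2(Q)$. Passing to $\mathcal S$ costs a factor $\kappa$, and $\Pi_M$ does at least as well. □

**Lemma 5.2.** *Let $f=\mathbb E[\sigma1_K]$, where $(\sigma,K)$ takes finitely many values in $\{\pm1\}\times\mathcal O$. Let $r,J\ge0$ and $n_0,\dots,n_J\ge1$ be integers, and let $\Pi$ be $0$ or some $\Pi_M$. Suppose that always $\mu(K)\le\tau\mu(\mathcal S)$ and $\|(I-\Pi)1_{K_r}\|_2^2\le\theta$. Then there are values $(\sigma^{ij},K^{ij})$ such that*
$$Z=\frac1{n_0}\sum_{i=1}^{n_0}\sigma^{i0}1_{K^{i0}_r}+\sum_{j=1}^J\frac1{n_j}\sum_{i=1}^{n_j}\sigma^{ij}\big(1_{K^{ij}_{r+j}}-1_{K^{ij}_{r+j-1}}\big)$$
*and $F=Z+\Pi(f-Z)$ satisfy*
$$\|f-F\|_2^2\le\frac\theta{n_0}+\tau4^{-r-J}+5\tau\sum_{j=1}^J\frac{4^{-r-j}}{n_j}.\tag{4}$$

**Proof.** Draw all the pairs independently. The expectation telescopes to $\mathbb EZ=\mathbb E[\sigma1_{K_{r+J}}]$, so $\|f-\mathbb EZ\|_2^2\le\tau4^{-r-J}$ by Lemma 3.2. The same lemma gives $\|1_{K_l}-1_{K_{l-1}}\|_2^2\le5\tau4^{-l}$.

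Now $f-F=(I-\Pi)(f-Z)$. Adding the squared bias and the variances of the independent terms bounds $\mathbb E\|f-F\|_2^2$ by the right side of (4). Some outcome therefore satisfies (4). □

The projection acts as a control variate. It costs $M^d$ outer nodes with $2d$ inner nodes each.

## 6. Approximation bounds for two-layer nets

By scaling and density, it suffices to prove the next two theorems with $V_f$ replaced by $1$ and with $f$ as in Lemma 5.2, where we take $\tau=1$.

**Theorem 6.1.** *Let $V_f<\infty$. For every $N\ge1$ there is a network (1) of size at most $N$ with*
$$\|f-F\|_2\le CV_f\sqrt{\frac{d^{3/2}\log(2d)}N}\;\min\big\{1,\ (\kappa d)^{1/4}N^{-1/(4d)}\big\}.$$

**Proof.** Put $\theta=\min\{1,4\kappa dN^{-1/d}\}$. We show that $\|f-F\|_2^2\le C\rho\sqrt\theta/N$.

If $\theta=1$, take $\Pi=0$. Otherwise $N>4d$, and we take $\Pi=\Pi_M$ with $M=\lfloor(N/(4d))^{1/d}\rfloor\ge N^{1/d}/6$. By Lemma 5.1, in either case $\|(I-\Pi)1_A\|_2^2\le\theta$ for all convex $A$. The grid has size $2dM^d\le N/2$.

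Let $r\ge0$ be the integer with $\theta\le4^{-r}<4\theta$, and let $n_j=\lceil4^J3^{-j}\rceil\le2\cdot4^J3^{-j}$. By Lemmas 3.1 and 3.2, $Z$ has size at most
$$C\rho\sum_{j=0}^Jn_j2^{r+j}\le C_1\rho\,2^r4^J.$$
By (4),
$$\|f-F\|_2^2\le4^{-r-J}\Big(2+5\sum_{j\ge1}(3/4)^j\Big)=17\cdot4^{-r-J}.$$
Choose the largest $J\ge0$ with $C_1\rho2^r4^J\le N/2$. Then $4^{-J}<8C_1\rho2^r/N$, and the squared error is at most $272C_1\rho\sqrt\theta/N$.

If there is no such $J$, then $N<2C_1\rho/\sqrt\theta$. In that case $F=\Pi f$ has squared error at most $\theta\le2C_1\rho\sqrt\theta/N$. □

The next theorem concerns exactly the architecture of [6].

**Theorem 6.2.** *Let $d\ge3$, $T_1\ge1$, $T_2\ge3d$ and $V_f<\infty$. There is a network (1) with all $k_i=T_2$ and $\sum_i|c_i|\lesssim T_1^2V_f$ such that*
$$\|f-F\|_2\lesssim\frac{V_f}{T_1^{1/2+1/(2d)}}+\frac{V_f\,\ell_d}{T_1^{1/(d-1)}\,T_2},$$
*where $\ell_3=\log(2T_1)$ and $\ell_d=1$ for $d\ge4$.*

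**Proof.** We may assume that $T_1$ is large, since otherwise $F=0$ suffices. Take $\Pi=\Pi_M$ with $M=\lfloor(T_1/2)^{1/d}\rfloor$, so that $\theta\lesssim T_1^{-1/d}$. Choose $r$ with $2^r\le T_2<2^{r+1}$. By Lemma 4.1, $Z$ needs $\lesssim\sum_jn_j2^{j(d-1)}$ outer nodes with at most $T_2$ inner nodes each. In both cases below, $J$ is chosen as large as possible subject to this bound being at most $T_1/2$.

For $d\ge4$, take $n_0=2^{J(d-1)}$ and $n_j=6^{J-j}$ for $j\ge1$. As $6<2^{d-1}$, the bound on the number of nodes is $\asymp n_0$, so $n_0\asymp T_1$. As $6>4$, (4) gives
$$\|f-F\|_2^2\le\theta/n_0+16\cdot4^{-r-J}\lesssim T_1^{-1-1/d}+T_2^{-2}T_1^{-2/(d-1)}.$$

For $d=3$, take $n_0=J4^J$ and $n_j=4^{J-j}$. Again $n_0\asymp T_1$, and the last two terms of (4) are $\lesssim J4^{-r-J}\lesssim T_2^{-2}T_1^{-1}\log^2T_1$.

Since $|f-Z|\le2J+2$, every outer weight is at most $2J+2$ in absolute value. Unused nodes receive weight zero. □

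## 7. Lower bounds

In this section $\mathcal S$ has an interior point, and $x=(x',x_d)$ with $x'\in\mathbb R^{d-1}$.

The first bound is a packing argument. It combines two known constructions: nearly orthogonal families of ridge functions [13,16], and small bumps on a convex surface [8].

**Lemma 7.1.** *Let $\beta:[0,1]\to[0,1/6]$ be continuous, with $\beta\ge1/40$ on $[1/4,3/4]$. For $(n,b)\in\mathbb Z^{d-1}\times\mathbb Z$, let $\psi_{n,b}(z,t)$ be the indicator of $0\le t-b-n\cdot z<\beta(z_1)$. Then all finite sums satisfy*
$$\int_{[0,1]^{d-1}\times\mathbb R}\Big|\sum a_{n,b}\psi_{n,b}\Big|^2dz\,dt\gtrsim\sum|a_{n,b}|^2.$$

**Proof.** Put $A(w,\xi)=\sum a_{n,b}e^{-2\pi i(n\cdot w+b\xi)}$. The Fourier transform of the sum in $t$ has modulus
$$\Big|\frac{\sin(\pi\xi\beta(z_1))}{\pi\xi}\Big|\,|A(\xi z,\xi)|.$$
Restrict to $\xi\in[2,3]$ and $z_1\in[1/4,3/4]$. There the first factor is at least $1/(20\pi)$. For each such $\xi$, the variable $w=\xi z$ covers a unit cube, and $dz\ge3^{1-d}dw$. The Plancherel and Parseval identities finish the proof. □

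**Theorem 7.1.** *Let $N\ge2$, and let $F$ range over the networks (1) of size at most $N$, with arbitrary weights. Then*
$$\sup_{V_{f,\mathcal O}\le1}\inf_F\|f-F\|_2\gtrsim(N\log^2N)^{-\frac12-\frac1{4d}},\qquad\sup_{V_{f,\mathcal E}\le1}\inf_F\|f-F\|_2\gtrsim(N\log^2N)^{-\frac12-\frac1{2d}}.$$
*Both bounds remain true if the sets must lie in $\mathcal S$. They also hold for ramp networks of any fixed depth with $\lesssim N$ nonzero parameters.*

**Proof.** All sets below lie in a cube depending only on $d$. After an affine change of variables we may assume that $\mathcal S$ contains this cube. Let $s$ be a large integer.

*Orlicz bodies.* Let $\beta(z)=\frac1{20}\sin^2\pi z$ on $[0,1]$, and $\beta=0$ elsewhere. Consider the $m=s^{2d-1}$ integer indices $(n,b)$ with $0\le n_1<s$ and $0\le n_2,\dots,n_{d-1},b<s^2$. Given $D=ms=s^{2d}$ bits $\varepsilon_{n,b,k}$, $0\le k<s$, put
$$\Phi_{n,b}(x')=x_1^2+s^{-2}\Big(b+n_1sx_1+\sum_{i=2}^{d-1}n_ix_i+\sum_k\varepsilon_{n,b,k}\,\beta(sx_1-k)\Big).$$
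Since $\beta$ is $C^1$ with $|\beta''|<1$ almost everywhere, $\Phi_{n,b}$ is a sum of convex functions of the separate coordinates. Thus $\{x'\in[0,1]^{d-1},\ \Phi_{n,b}(x')\le x_d\le d+2\}$ is an Orlicz body. Let $f_\varepsilon$ be the mean of the $m$ indicators.

On the slab $k\le sx_1\le k+1$, use the variables $z=(sx_1-k,x_2,\dots,x_{d-1})$ and $t=s^2(x_d-x_1^2)$. Then $dx=s^{-3}dz\,dt$ and
$$f_{\varepsilon'}-f_\varepsilon=\frac1m\sum_{n,b}(\varepsilon_{n,b,k}-\varepsilon'_{n,b,k})\,\psi_{n,b+kn_1}.$$
Apply Lemma 7.1 and sum over $k$. If $\varepsilon$ and $\varepsilon'$ differ in at least $D/8$ places, we get
$$\|f_\varepsilon-f_{\varepsilon'}\|_2^2\gtrsim s^{-3}m^{-2}D=D^{-1-1/(2d)}.\tag{5}$$

*Ellipsoids.* Now let $0\le n_i,b<s$, take $D=s^d$ bits $\varepsilon_{n,b}$, and let $f_\varepsilon$ be the mean of the indicators of
$$\big\{|x'|^2+\big(x_d-(b+n\cdot x'+\varepsilon_{n,b}/6)/s\big)^2\le9d^2\big\}.$$
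On the region $x'\in[0,1]^{d-1}$, $x_d\ge0$, put $z=x'$ and $t=s(x_d-\sqrt{9d^2-|x'|^2})$. There the ellipsoid is given by $t\le b+n\cdot z+\varepsilon_{n,b}/6$. Lemma 7.1 with $\beta=1/6$ gives, in place of (5),
$$\|f_\varepsilon-f_{\varepsilon'}\|_2^2\gtrsim s^{-1}D^{-1}=D^{-1-1/d}.\tag{6}$$

*Counting.* By the Varshamov–Gilbert bound there are at least $2^{D/8}$ bit strings at mutual distance at least $D/8$. The corresponding functions take values in $[0,1]$ and are $\Delta$-separated, where $\Delta^2$ is a constant times the right side of (5) or (6).

Suppose that each is within $\Delta/4$ of a network $F$. The clipped networks $\phi(F)$ are then $\Delta/2$-separated in $L_2$, hence $\Delta^2/4$-separated in $L_1$. Lemma A.1 gives $D\lesssim N\log N\log D$. This is false for a suitable choice of $s$ with $D\asymp N\log^2N$. □

The second bound uses wave packets on windows of width $h$ and thickness $h^2$, the scaling familiar from curvelets [4]. We estimate them by the usual device for Fourier transforms of polytopes, which is repeated integration by parts over faces.

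**Theorem 7.2.** *Let $B$ be a closed ball in the interior of $\mathcal S$, and let $\Lambda\ge1$. Every network (1) with $\sum_i|c_i|\le\Lambda$ satisfies*
$$\|1_B-F\|_2\gtrsim\frac1{T_1^{1/(d-1)}\,T_2\,\log^{d+1}(2\Lambda T_2)},$$
*with a constant that may also depend on $B$.*

**Proof.** We may take $B$ to be the unit ball. Write $F=\sum_ic_i\phi(g_i)$. Each $g_i$ is affine on every closed face, of any dimension, of an arrangement of at most $2T_2$ hyperplanes. For a face $G$ of the $i$th arrangement, let $U_G$ be the space of directions parallel to $G$ along which $g_i|_G$ is constant. Then $\dim U_G\ge\dim G-1$. Let $\pi_G$ be the orthogonal projection onto $U_G$.

Put $h=c_0T_1^{-1/(d-1)}T_2^{-1}$, with $c_0$ small. For a unit vector $u$ define the window
$$W_u=\{u+hy'+h^2y_du:\ y'\perp u,\ |y'|\le1,\ |y_d|\le1\}.$$
It lies within $2h$ of $u$, and in the interior of the shell $\Sigma=\{||x|^2-1|\le4h^2\}\subset\mathcal S$. Call $u$ *bad* if some face $G$ of some arrangement meets $W_u$ and has $|\pi_Gu|<h$.

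*Step 1: at most half of the unit vectors are bad.* On any line $\ell$, the points with $||x|^2-1|\le13h^2$ are covered by two segments of length $\sqrt{26}\,h$. Let $X_\ell$ be the set of unit vectors within $8h$ of these points. Its spherical measure is $\lesssim h^{d-1}$. Now let $u$ be bad because of $G$, and take $x\in G\cap W_u$.

Suppose that $G\not\subset\Sigma$. Then the relative interior of $G$ meets one of the two spheres bounding $\Sigma$. By Lemma A.2, each arrangement has $\lesssim T_2^{d-1}$ such faces. The point $x^*=x-\pi_Gx$ belongs to $\operatorname{aff}(G)\cap U_G^\perp$, which is contained in a line $\ell$ depending only on $G$. Since $|\pi_Gx|\le3h$, we have $||x^*|^2-1|\le13h^2$ and $|x^*-u|\le5h$. Hence $u\in X_\ell$.

Suppose instead that $G\subset\Sigma$. The parallelogram law, applied to two points of $G$ and their midpoint, gives $\operatorname{diam}G\le\sqrt{32}\,h$. So $G$ has a vertex, which lies in $\Sigma$ and within $8h$ of $u$. This vertex is on one of the at most $(2T_2)^{d-1}$ lines $\ell$ cut out by $d-1$ hyperplanes of the arrangement. Again $u\in X_\ell$.

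The bad vectors thus have measure $\lesssim T_1T_2^{d-1}h^{d-1}=c_0^{d-1}$, which proves the claim for small $c_0$.

*Step 2: the network has a small coefficient.* Fix $u$ that is not bad, and work in the coordinates $y=(y',y_d)$. Fix a smooth cutoff $\chi(y)=\chi_1(y')\chi_2(y_d)$. Here $\chi_1$ is supported in $|y'|\le1/2$ with $\chi_1(0)=1$, and $\chi_2$ is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. We choose both in the Gevrey class of order two. Then, for some $A=A(d)\ge1$, derivatives of $\chi$ of order $j$ along unit vectors are bounded by $A^{j+1}j!^2$.

For a face $G$ of the $i$th arrangement and a derivative $a$ of $\chi$, put
$$I(G,a)=\int_G\phi(g_i)\,a\,e^{\mathrm i\lambda y_d},$$
the integral being taken in dimension $\dim G$. It vanishes unless $G$ meets $W_u$. If $G$ does meet $W_u$, then $U_G$ contains a unit vector $v=v'+v_du$ with $v'\perp u$ and $v_d\ge h$. In the $y$ coordinates this vector is $(v'/h,v_d/h^2)$, so its normalization $w$ has $w_d\ge1/\sqrt2$.

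The Lipschitz function $\phi(g_i)$ is constant along $w$ on $G$. The divergence theorem on $G$ therefore gives
$$\mathrm i\lambda w_d\,I(G,a)=-I(G,\partial_wa)+\sum_{G'}(w\cdot\nu_{G'})\,I(G',a).$$
The sum is over the at most $2T_2$ facets $G'$ of $G$, with outer unit normals $\nu_{G'}$. These facets are again faces of the arrangement.

Iterate this identity $k$ times. Each step either differentiates or passes to a facet, and the latter happens at most $d$ times. We obtain at most $2^k(2T_2)^d$ terms, each $\lesssim(\sqrt2Ak^2/\lambda)^k$. With $\lambda=8Ak^2$ this gives $|I(G,\chi)|\lesssim T_2^de^{-k}$. Summing over the $\lesssim T_2^d$ full-dimensional faces of each arrangement, we find
$$\Big|\int F\chi e^{\mathrm i\lambda y_d}dy\Big|\lesssim\Lambda T_2^{2d}e^{-k}.\tag{7}$$

*Step 3: the ball has a large coefficient.* In the window, $B$ is the set $y_d\le\varphi_h(y')$, where $\varphi_h(y')=-|y'|^2/(1+\sqrt{1-h^2|y'|^2})$. On the support of $\chi_1$ we have $-1/4\le\varphi_h\le0$. Repeated integration by parts gives
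$$\int_{-\infty}^{\varphi_h}\chi_2(t)e^{\mathrm i\lambda t}dt=\frac{e^{\mathrm i\lambda\varphi_h}}{\mathrm i\lambda}+O(\lambda^{-d}).$$
By Lemma A.3, for large $k$ and uniformly in $h$,
$$\Big|\int1_B\,\chi e^{\mathrm i\lambda y_d}dy\Big|\gtrsim\lambda^{-(d+1)/2}\asymp k^{-d-1}.\tag{8}$$

Choose $k\asymp\log(2\Lambda T_2)$ so large that the bound in (7) is at most half that in (8). Since $dx=h^{d+1}dy$, the Cauchy–Schwarz inequality gives
$$\int_{W_u}|1_B-F|^2dx\gtrsim h^{d+1}k^{-2d-2}.$$
Integrate over the vectors $u$ that are not bad. A given point lies in $W_u$ only for a set of $u$ of measure $\lesssim h^{d-1}$. Hence $\|1_B-F\|_2^2\gtrsim h^2k^{-2d-2}$. □

Theorems 6.2 and 7.2 combine as follows.

**Corollary 7.1.** *Fix $d\ge3$ and $\alpha\ge3$, and let $3d\le T_2\le T_1^{\frac12+\frac1{2d}-\frac1{d-1}}$. For networks (1) with $\sum_i|c_i|\le T_1^\alpha$, the worst-case error of best approximation over $V_{f,\mathcal E}\le1$ is of order $T_1^{-1/(d-1)}T_2^{-1}$, up to powers of $\log T_1$. The same holds for $\mathcal O$.*

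We do not claim that Theorem 6.2 is optimal for larger $T_2$.

## 8. Other approximation results

By Theorem 7.1, no fixed number of extra layers improves the exponent for $\mathcal O$. For ellipsoids, one extra layer lets all quadratic forms share the same approximate monomials. This matches the second bound of Theorem 7.1 up to logarithms.

**Theorem 8.1.** *Let $f$ have variation $V$ with respect to the ellipsoids contained in $\mathcal S$. There is a ramp network $F$ with three hidden layers and $\lesssim N$ nonzero parameters such that $\|f-F\|_2\lesssim VN^{-1/2-1/(2d)}$.*

**Proof.** We may take $f=\mathbb E[\sigma1_E]$, with finitely many values of $(\sigma,E)$. Put $\tau=N^{-1/d}$. We seek squared error $\lesssim\tau/N$, and it suffices to treat the cases of small and large ellipsoids separately. Since $\phi\circ\phi=\phi$, any network (1) can be given a third hidden layer.

If always $\mu(E)\le\tau\mu(\mathcal S)$, apply Lemma 5.2 with $\Pi=0$, $r=0$, $\theta=\tau$, $n_j=\lceil4^J3^{-j}\rceil$ and $4^J\asymp N$.

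If always $\mu(E)>\tau\mu(\mathcal S)$, let $Z$ be the mean of $N$ independent copies of $\sigma1_E$, and let $M=\lceil N^{1/d}\rceil$. By Lemma 5.1, some outcome of $Z+\Pi_M(f-Z)$ has squared error $\lesssim\tau/N$. It remains to approximate each $1_E$ to this accuracy.

Write $E=\{q\le1\}$ with $q(x)=|A(x-x_0)|^2$, and let $w$ be the shortest semi-axis. As $E\subset\mathcal S$, we have $\tau\lesssim\mu(E)\lesssim w$, and the coefficients of $q$ are $\lesssim w^{-2}$. By linear interpolation and the identity $4x_ix_j=(x_i+x_j)^2-(x_i-x_j)^2$, a first layer of $\lesssim N$ ramps approximates all monomials of degree at most two with uniform error $\lesssim N^{-2}$ on $\mathcal S$. Store each approximation in one second-layer node, scaled into the linear range of $\phi$.

An affine combination $\tilde q$ of these boundedly many nodes satisfies $|\tilde q-q|\le\zeta$ on $\mathcal S$, where $\zeta\asymp(Nw)^{-2}\lesssim1$. The third-layer node $\phi((1-\tilde q)/\zeta)$ agrees with $1_E$ outside $\{|q-1|\le2\zeta\}$. This set has measure $\lesssim\zeta\mu(E)\lesssim N^{-2}/\tau\le\tau/N$. □

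## Appendix

We state the published results used in Section 7.

**Lemma A.1.** *Fix the depth, and let $W\ge2$ and $0<\epsilon\le1/2$. Among the functions $\phi(F)$, with $F$ a ramp network having at most $W$ nonzero parameters, every set that is $\epsilon$-separated in $L_1$ of a probability measure has log-cardinality $\lesssim W\log W\log(1/\epsilon)$.*

Indeed, after unused nodes are deleted there are $\exp(O(W\log W))$ possible graphs. For each graph the pseudo-dimension is $P=O(W\log W)$ by [3]. By [10], an $\epsilon$-separated family of $[0,1]$-valued functions of pseudo-dimension $P$ has at most $e(P+1)(2e/\epsilon)^P$ members.

**Lemma A.2** ([14]). *A family of $T$ polynomials of bounded degree on $\mathbb R^n$ realizes $O_n(T^n)$ sign patterns in $\{-,0,+\}^T$. Hence an arrangement of $T$ hyperplanes in $\mathbb R^d$ has $O_d(T^d)$ faces. By stereographic projection, a given sphere meets the relative interiors of $O_d(T^{d-1})$ of them.*

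**Lemma A.3** ([12, Theorem 7.7.5]). *Let $\chi_1\in C_c^\infty(\mathbb R^n)$ with $\chi_1(0)=1$. Let $\varphi$ range over real functions bounded in $C^\infty$ near the support of $\chi_1$, with $\nabla\varphi(0)=0$, Hessian $-I$ at $0$, and $|\nabla\varphi(z)|\ge|z|$. Then, uniformly in $\varphi$ as $\lambda\to\infty$,*
$$\Big|\int\chi_1e^{\mathrm i\lambda\varphi}\Big|=(2\pi/\lambda)^{n/2}\big(1+O(1/\lambda)\big).$$
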